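# A Short Optimality Proof for Local and Remote Controllers with Unreliable Uplink Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of $N$ linear plants, each driven by its own local controller and by a shared remote controller. Local states are sent to the remote controller over independent Bernoulli packet-drop links, and whatever arrives is relayed without loss to all local controllers. The cost is quadratic, nonnegative, and positive definite in the actions. The initial states and the zero-mean noises are independent and have finite second moments. Asghari, Ouyang and Nayyar found explicit strategies for this problem that are optimal among all measurable strategies. We give a short, self-contained proof of their theorem under the same assumptions. We run their strategies and an arbitrary finite-cost competitor on the same noises and packet drops, and show that the inner product of the two trajectories, as defined by the cost, does not depend on the competitor. Optimality follows by expanding one square.

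## I. Introduction

In a networked control system, a plant may be steered both by a nearby controller that observes it and by a distant controller that coordinates several plants. If the reports sent to the distant controller can be lost, the controllers act on different information. Linear dynamics and quadratic costs then no longer guarantee that linear strategies are optimal [2]. The classical sufficient condition of Ho and Chu [3] does not apply either, because the information structure is not partially nested.

Asghari, Ouyang and Nayyar [1] solved this problem for $N$ plants with packet-drop uplinks and perfect downlinks. By their main result [1, Theorem 3], all controllers apply the centralized gain to a common state estimate, and each local controller adds a linear correction for the estimation error of its own plant. Their proof extends the common information approach [4] to Euclidean spaces and solves a dynamic program over probability measures.

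The simplest proof known to us is that of Afshari and Mahajan [5], who replace the dynamic program by completion of squares. They take two results from [1]: the states are conditionally independent given the common information, and the local controllers may discard their private histories. They then derive the estimator under every strategy of the reduced form and decompose the cost along it. A third route is the maximum principle, used by Liang and Xu [6] for one plant and by Qi, Xie and Zhang [7] for several plants with multiplicative noise. These two papers solve forward-backward stochastic difference equations, in models with Gaussian noise and no state-action cross terms in the cost.

The proof given here never estimates the state under a competing strategy. It uses only the estimation error of the strategy in [1]. For a fixed pattern of packet drops, the error for plant $n$ is a linear function of the noises that have entered that plant since its last delivered packet. Under any strategy, these noises have not yet affected the rest of the network. This observation removes the cross terms from a single telescoping sum.

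Several ingredients are borrowed. The strategies and Riccati recursions are those of [1]. Proving optimality in a quadratic team by orthogonality goes back to Radner [8]. The quantity that we telescope pairs the competitor's state with a costate of the form found in [6, Lemma 1], and a conditional-mean identity related to our Lemma 1 appears in [7, Lemma 2]. Noises are grouped according to who can know them in [9], [10], and the last delivered packet is used to bound a receiver's information in [11].

### Contributions of the Paper

1. We prove [1, Theorem 3] for every $N$, for non-Gaussian noises with finite second moments, and against all Borel strategies. The proof consists of two short lemmas and uses no result of [1] or [5].
2. The proof dispenses with common beliefs, conditional independence of the states, reduction of the strategy space, and filtering under arbitrary strategies.
3. The same calculation gives the optimal cost, the excess cost of every finite-cost strategy, and almost sure uniqueness of the optimal actions.

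### A. Notation

We mostly keep the notation of [1]. Subscripts denote time, superscripts denote plants or controllers, and $a{:}b$ is a range of indices. The operator $\operatorname{vec}$ stacks column vectors, and $P^{mn}$ is the $(m,n)$ block of $P$. PSD and PD mean symmetric positive semi-definite and symmetric positive definite. Square-integrable random vectors $Y$ and $V$ are *orthogonal* if $\mathbb E[YV^\top]=0$.

### B. Organization

Section II states the problem. Section III defines the candidate strategies and states the two lemmas, and Section IV gives the theorem. Section V compares the argument with earlier ones, and Section VI concludes. The Appendices contain the proofs.

## II. System Model and Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$. Plant $n\in\mathcal N$ receives the action $U^n_t$ of its local controller $C^n$ and the action $U^0_t$ of the remote controller $C^0$:

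$$X^n_{t+1}=A^{nn}X^n_t+B^{nn}U^n_t+B^{n0}U^0_t+W^n_t,\qquad t=0,\dots,T. \tag{1}$$

States and actions are finite-dimensional real vectors. With $X_t=\operatorname{vec}(X^{1:N}_t)$, $U_t=\operatorname{vec}(U^{0:N}_t)$ and $W_t=\operatorname{vec}(W_t^{1:N})$, we write (1) as $X_{t+1}=AX_t+BU_t+W_t$.

The vectors $X^n_0$ and $W^n_t$ have finite second moments, and $\mathbb E[W^n_t]=0$. We set $\mu=\mathbb E[X_0]$ and count $W_{-1}:=X_0-\mu$ among the noises.

*Communication model:* The state of uplink $n$ is $\Gamma^n_t\in\{0,1\}$, with $\mathbb P(\Gamma^n_t=0)=p^n\in[0,1]$. Its output is

$$Z^n_t=\begin{cases}X^n_t&\text{if }\Gamma^n_t=1,\\ \emptyset&\text{if }\Gamma^n_t=0.\end{cases} \tag{2}$$

The variables $X^n_0$, $W^n_t$, $\Gamma^n_t$, for $n\in\mathcal N$ and $0\le t\le T$, are mutually independent.

*Information structure and cost:* The downlinks are perfect, so at time $t$ the controllers know

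$$H^0_t=\{Z^{1:N}_{0:t},U^0_{0:t-1}\},\qquad H^n_t=\{X^n_{0:t},U^n_{0:t-1}\}\cup H^0_t,\quad n\in\mathcal N. \tag{3}$$

A strategy profile $g$ is a family of Borel maps that select $U^n_t=g^n_t(H^n_t)$ for $0\le n\le N$. With $S_t=\operatorname{vec}(X_t,U_t)$, its cost is

$$J(g)=\sum_{t=0}^T\mathbb E[c_t(X_t,U_t)],\qquad c_t(X_t,U_t)=S_t^\top R_tS_t. \tag{4}$$

Each $R_t$ is PSD, and its action block $R^{UU}_t$ is PD. We write $R^n_t$ for the principal submatrix of $R_t$ corresponding to $(X^n_t,U^n_t)$.

**Problem 1.** Minimize $J(g)$ over all strategy profiles $g$.

**Remark 1.** The cost $J(g)$ is finite exactly when every $S_t$ is square integrable. One direction is clear. For the other, note that $U_t^\top R_t^{UU}U_t\le 2c_t(X_t,U_t)+2c_t(X_t,0)$. If $J(g)<\infty$, square integrability therefore passes from $X_t$ to $U_t$, and then to $X_{t+1}$ by (1).

## III. Candidate Strategies and a Cross-Cost Identity

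### A. Gain Matrices

Consider matrices $\mathsf A,\mathsf B$, a PSD matrix $\mathsf M$, and a PSD matrix $\mathsf R$ with PD action block. One Riccati step, written $(P,K)=\operatorname{Ric}(\mathsf M,\mathsf A,\mathsf B,\mathsf R)$, is defined by

$$G=\mathsf R+[\mathsf A\ \ \mathsf B]^\top \mathsf M\,[\mathsf A\ \ \mathsf B],\qquad K=-(G^{UU})^{-1}G^{UX},\qquad P=G^{XX}+G^{XU}K. \tag{5}$$

Here $G$ is PSD and $G^{UU}$ is PD, so the Schur complement $P$ is PSD. Equation (5) says that $G\operatorname{vec}(y,Ky)=\operatorname{vec}(Py,0)$. Hence, for all vectors $x,u,y$,

$$\operatorname{vec}(x,u)^\top \mathsf R\operatorname{vec}(y,Ky)+(\mathsf Ax+\mathsf Bu)^\top \mathsf M(\mathsf A+\mathsf BK)y=x^\top Py. \tag{6}$$

The gains of [1, Theorem 2] are computed backward from $P_{T+1}=0$ and $\tilde P^{nn}_{T+1}=0$:

$$\begin{aligned}(P_t,K_t)&=\operatorname{Ric}(P_{t+1},A,B,R_t),\\ (\tilde P^{nn}_t,\tilde K^{nn}_t)&=\operatorname{Ric}(\Pi^n_{t+1},A^{nn},B^{nn},R^n_t),\end{aligned}\qquad\text{where }\ \Pi^n_t=(1-p^n)P^{nn}_t+p^n\tilde P^{nn}_t. \tag{7}$$

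By induction, $P_t$, $\tilde P^{nn}_t$ and $\Pi^n_t$ are well defined and PSD.

### B. The Candidate

Let $g^*$ be the following profile, whose states and actions are marked with a star:

$$\operatorname{vec}(U^{0*}_t,\bar U^{1*}_t,\dots,\bar U^{N*}_t)=K_t\hat X_t,\qquad U^{n*}_t=\bar U^{n*}_t+\tilde K^{nn}_t(X^{n*}_t-\hat X^n_t), \tag{8}$$

$$\hat X^n_t=\begin{cases}X^{n*}_t&\text{if }\Gamma^n_t=1,\\ \bar X^n_t&\text{if }\Gamma^n_t=0,\end{cases}\qquad \bar X_0=\mu,\qquad \bar X_{t+1}=(A+BK_t)\hat X_t. \tag{9}$$

Since $\bar X^n_{t+1}=A^{nn}\hat X^n_t+B^{nn}\bar U^{n*}_t+B^{n0}U^{0*}_t$, this is the profile of [1, Theorem 3]. Every controller can compute $\hat X_t$ from the channel outputs, so $g^*$ respects (3).

Define

$$\tilde X_t=X^*_t-\hat X_t,\qquad D_t=X^*_t-\bar X_t,\qquad F^n_t=A^{nn}+B^{nn}\tilde K^{nn}_t.$$

Thus $D_t$ and $\tilde X_t$ are the errors just before and just after the transmissions at time $t$. From (1), (8) and (9),

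$$\hat X^n_t=\bar X^n_t+\Gamma^n_tD^n_t,\qquad \tilde X^n_t=(1-\Gamma^n_t)D^n_t, \tag{10}$$

$$D^n_0=W^n_{-1},\qquad D^n_{t+1}=F^n_t\tilde X^n_t+W^n_t. \tag{11}$$

All these vectors are square integrable by induction, so $J(g^*)<\infty$.

### C. Comparison with an Arbitrary Profile

Run a second copy of the system under an arbitrary profile $g$, with the same initial state, noises and link states. From now on, $X_t,U_t,S_t,Z^n_t,H^n_t$ belong to this copy. The vectors $\hat X_t,\bar X_t,\tilde X_t,D_t$ always belong to the copy controlled by $g^*$.

The first lemma relates the candidate's error at plant $n$ to what the competitor does elsewhere.

**Lemma 1.** For every profile $g$, every $n\in\mathcal N$ and $0\le t\le T$,

$$\mathbb E\big[\tilde X^n_t\,\big|\,H^0_t,\,U^0_t,\,\{X^m_t,U^m_t\}_{m\in\mathcal N\setminus\{n\}}\big]=0.$$

In particular, if $J(g)<\infty$, then $\tilde X^n_t$ is orthogonal to every block of $S_t$ other than $X^n_t$ and $U^n_t$.

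*Proof.* This is shown in Appendix A.

The second lemma says that the cross cost of the two trajectories equals the constant

$$J^*:=\mu^\top P_0\mu+\sum_{t=-1}^{T}\sum_{n\in\mathcal N}\operatorname{tr}\big(\Pi^n_{t+1}\operatorname{cov}(W^n_t)\big). \tag{12}$$

**Lemma 2.** For every profile $g$ with $J(g)<\infty$,

$$\sum_{t=0}^T\mathbb E[S_t^\top R_tS^*_t]=J^*. \tag{13}$$

*Proof.* This is shown in Appendix B.

## IV. Optimal Control Strategies

Parts 1 and 2 below contain [1, Theorem 3].

**Theorem 1.** Under the assumptions of Section II, the following hold.

1. The profile $g^*$ given by (7)–(9) is optimal for Problem 1, and $J(g^*)=J^*$.
2. Under $g^*$, the vector $\hat X^n_t$ is the conditional expectation of the state of plant $n$ given the common information $H^0_t$.
3. Every profile $g$ with finite cost satisfies
$$J(g)=J^*+\sum_{t=0}^T\mathbb E\big[c_t(X_t-X^*_t,\,U_t-U^*_t)\big], \tag{14}$$
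and every optimal profile has $U_t=U^*_t$ almost surely for all $t$.

*Proof.* This is shown in Appendix C.

**Remark 2.** Suppose that the system starts at time $t$ from independent square-integrable states, and that no packets are sent at that time. The proof then applies with the initial matrices $\Pi^n_t$ replaced by $\tilde P^{nn}_t$, and (12) becomes the expression for the value function in [1, Theorem 2]. We do not construct the dynamic program through which [1] obtains it.

## V. Discussion

### A. Comparison with Earlier Proofs

The proofs in [1] and [5] work with expressions that are quadratic in the competitor's trajectory. They must therefore relate the competitor's estimation errors at different plants, which may be nonlinear functions of the noises. The left side of (13) is linear in the competitor's trajectory, and its other factor is explicit. The table shows what this saves relative to [5].

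| Step in [5] | Counterpart here |
|---|---|
| Conditional independence of the states (Lemma 2, taken from [1]) | Lemma 1, which compares functions of disjoint sets of independent noises |
| Removal of private histories (Lemma 3, taken from [1]) | Not needed |
| Estimator and error dynamics under a general strategy (Lemma 1) | Not needed, since (10) and (11) are algebraic identities for $g^*$ |
| Orthogonal decompositions (Lemmas 4–6) | Direct uses of Lemma 1 |
| Case analysis over joint link states (Lemmas 7 and 10) | Replacing each $\Gamma^n_t$ by its mean |
| Completion of squares (Lemmas 8 and 9, Theorem 2) | Identity (6), summed over time |

The maximum principle used in [6], [7] perturbs the actions within the controllers' $\sigma$-algebras. In Problem 1 these $\sigma$-algebras depend on the strategies, because a local controller can signal through its plant. Here the two copies of the system each generate their own information, so this dependence needs no separate treatment. There are also no forward-backward equations to solve. In exchange, our argument verifies a given candidate, whereas [1], [6] and [7] derive it.

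### B. Assumptions Used by the Proof

The proof applies unchanged in two wider settings.

(a) The links may be dependent at a given time. It is enough that the vectors $\Gamma^{1:N}_t$ are independent over time, are jointly independent of the initial states and noises, and have marginal drop probabilities $p^n$.

(b) The competitor may put in packet $n$ any Borel function of what $C^n$ knows before transmitting. Appendix A uses only that packets are causal and that a lost packet reads $\emptyset$. Hence no such encoding lowers the cost below $J^*$. A result of this kind for a single controller appears in [11].

## VI. Conclusion

We gave a short proof of the finite-horizon theorem of Asghari, Ouyang and Nayyar under its original assumptions. Noise that has entered a plant since its last delivered packet cannot yet have influenced the rest of the network. Together with the Riccati identity, this makes the cross cost between the candidate and any finite-cost competitor constant, which implies optimality.

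## References

Statement numbers refer to the arXiv versions.

[1] S. M. Asghari, Y. Ouyang, and A. Nayyar, "Optimal local and remote controllers with unreliable uplink channels," arXiv:1611.07175, 2016.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[3] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, no. 1, 1972.

[4] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, no. 7, 2013.

[5] M. Afshari and A. Mahajan, "Optimal local and remote controllers with unreliable uplink channels: An elementary proof," arXiv:1911.01473, 2019.

[6] X. Liang and J. Xu, "Control for networked control systems with remote and local controllers over unreliable communication channel," arXiv:1803.01336, 2018.

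[7] Q. Qi, L. Xie, and H. Zhang, "Optimal local and remote controls of multiple systems with multiplicative noises and unreliable uplink channels," arXiv:2007.15158, 2020.

[8] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, no. 3, 1962.

[9] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036, 2013.

[10] N. Matni, A. Lamperski, and J. C. Doyle, "Optimal two player LQR state feedback with varying delay," arXiv:1403.7790, 2014.

[11] V. Gupta, B. Hassibi, and R. M. Murray, "Optimal LQG control across packet-dropping links," *Systems & Control Letters*, vol. 56, no. 6, 2007.

## Appendix A: Proof of Lemma 1

Let $Y$ denote the conditioning variables in the lemma. Condition on any value $\gamma$ of $\Gamma^{1:N}_{0:t}$ that has positive probability. This does not change the joint law of the noises. Let $\tau$ be the last time $s\le t$ with $\gamma^n_s=1$, and let $\tau=-1$ if there is no such time. Call the noises $W^n_\tau,\dots,W^n_{t-1}$ *unreported*.

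By (10) and (11), $\tilde X^n_t$ is a linear function of the unreported noises, and it is zero if $\tau=t$. In particular, it has mean zero.

In (1)–(3), plant $n$ and controller $C^n$ enter the equations of the other plants and controllers only through $Z^n$. By induction on time, $Y$ is therefore a Borel function of $Z^n_{0:t}$ and the noises of the plants $m\ne n$. For $\tau<s\le t$ we have $Z^n_s=\emptyset$. For $s\le\tau$, causality makes $Z^n_s$ a Borel function of $W_{-1},\dots,W_{\tau-1}$. Thus $Y$ is a function of noises other than the unreported ones.

Given $\gamma$, the vector $\tilde X^n_t$ consequently has mean zero and is independent of $Y$. Hence $\mathbb E[\tilde X^n_t\mid Y,\Gamma^{1:N}_{0:t}]=0$. Both assertions follow from the tower property, with Remark 1 supplying integrability for the second. ∎

## Appendix B: Proof of Lemma 2

All expectations below are finite by Remark 1. Indices $m,n$ range over $\mathcal N$. Set $v_{T+1}=0$ and, for $0\le t\le T$,

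$$v_t=\mathbb E[X_t^\top P_t\hat X_t]+\sum_n\mathbb E\big[(X^n_t)^\top\tilde P^{nn}_t\tilde X^n_t\big]. \tag{15}$$

Write $\kappa_t=\sum_n\operatorname{tr}\big(\Pi^n_{t+1}\operatorname{cov}(W^n_t)\big)$ for $-1\le t\le T$. For $t\ge0$, the noises $W^1_t,\dots,W^N_t$ have mean zero and are independent of each other and of $(S_t,\hat X_t,\tilde X_t)$.

*Step 1: Average over the links.* For $m\neq n$, the vectors $X^m_t$ and $D^n_t$ are orthogonal. At time $0$ this follows from independence. At later times it follows from Lemma 1, since

$$X^m_{t+1}=A^{mm}X^m_t+B^{mm}U^m_t+B^{m0}U^0_t+W^m_t,\qquad D^n_{t+1}=F^n_t\tilde X^n_t+W^n_t.$$

Substitute (10) into (15). The link states $\Gamma^{1:N}_t$ are independent of $(X_t,\bar X_t,D_t)$, so each $\Gamma^n_t$ can be replaced by its mean $1-p^n$. The terms $\mathbb E[(X^m_t)^\top P^{mn}_tD^n_t]$ with $m\ne n$ vanish, which leaves

$$v_t=\mathbb E[X_t^\top P_t\bar X_t]+\sum_n\mathbb E\big[(X^n_t)^\top\Pi^n_tD^n_t\big]. \tag{16}$$

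This also holds at time $T+1$, where both sides are zero.

At time $0$, (16) gives $v_0=\mu^\top P_0\mu+\kappa_{-1}$. At time $t+1$, inserting (1), (9) and (11) gives

$$\begin{aligned}v_{t+1}={}&\mathbb E\big[(AX_t+BU_t)^\top P_{t+1}(A+BK_t)\hat X_t\big]\\&+\sum_n\mathbb E\big[(A^{nn}X^n_t+B^{nn}U^n_t)^\top\Pi^n_{t+1}F^n_t\tilde X^n_t\big]+\kappa_t.\end{aligned} \tag{17}$$

The term $B^{n0}U^0_t$ has dropped out of the second line by Lemma 1.

*Step 2: Expand the cross cost.* By (8), $S^*_t$ is obtained from $\operatorname{vec}(\hat X_t,K_t\hat X_t)$ by adding $\operatorname{vec}(\tilde X^n_t,\tilde K^{nn}_t\tilde X^n_t)$ to the $(X^n,U^n)$ blocks, for each $n$. By Lemma 1, this addition is orthogonal to all blocks of $S_t$ other than $X^n_t$ and $U^n_t$. Therefore

$$\begin{aligned}\mathbb E[S_t^\top R_tS^*_t]={}&\mathbb E\big[\operatorname{vec}(X_t,U_t)^\top R_t\operatorname{vec}(\hat X_t,K_t\hat X_t)\big]\\&+\sum_n\mathbb E\big[\operatorname{vec}(X^n_t,U^n_t)^\top R^n_t\operatorname{vec}(\tilde X^n_t,\tilde K^{nn}_t\tilde X^n_t)\big].\end{aligned} \tag{18}$$

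*Step 3: Telescope.* Add (17) and (18), and apply (6) to the Riccati steps in (7). For the first lines take $(x,u,y)=(X_t,U_t,\hat X_t)$. For the $n$th terms of the second lines take $(x,u,y)=(X^n_t,U^n_t,\tilde X^n_t)$. The resulting terms are those of (15), so

$$\mathbb E[S_t^\top R_tS^*_t]+v_{t+1}=v_t+\kappa_t.$$

Summing over $t=0,\dots,T$ shows that the left side of (13) equals $v_0+\sum_{t=0}^T\kappa_t=J^*$. ∎

## Appendix C: Proof of Theorem 1

Lemma 2 with $g=g^*$ gives $J(g^*)=J^*$. For any $g$ with finite cost, a second use of Lemma 2 gives

$$0\le\sum_{t=0}^T\mathbb E\big[(S_t-S^*_t)^\top R_t(S_t-S^*_t)\big]=J(g)-2J^*+J(g^*)=J(g)-J^*.$$

This proves (14). It also proves part 1, since a profile with infinite cost cannot improve on $g^*$.

For part 2, Lemma 1 with $g=g^*$ gives $\mathbb E[X^{n*}_t-\hat X^n_t\mid H^0_t]=0$, and $\hat X^n_t$ is then a function of $H^0_t$.

Finally, if $g$ is optimal, every term of the sum in (14) vanishes. Suppose that $X_t=X^*_t$ almost surely, as is the case at $t=0$. Since $R^{UU}_t$ is PD, it follows that $U_t=U^*_t$ almost surely, and then $X_{t+1}=X^*_{t+1}$ almost surely by (1). Induction completes part 3. ∎
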